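\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\Fro}{\mathrm{Fro}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sparse Cholesky via Orthogonal Tails]{Sparse Cholesky Factorization
with Derivative Measurements: A Short Proof via Orthogonal Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gaussian process solvers for partial differential equations lead to dense
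matrices whose entries are values and derivatives of a covariance kernel. For
Green functions of local elliptic operators, Chen, Owhadi and Sch\"afer proved
that the inverse of such a matrix has an exponentially decaying Cholesky
factor, provided that point values are ordered from coarse to fine and
derivatives come last. They deduced that Kullback--Leibler minimization over a
sparsity pattern of logarithmic radius is accurate. Their proof rests on the
localization theory of Gamblets.

The goal of this paper is a short, self-contained proof of both results. We
represent a column of the factor by a function and observe that its tails,
cut off at increasing radii, are exactly orthogonal in the energy inner
product. An alternating sum of consecutive tails is controlled by the preceding
tail, so exponential decay follows from the Pythagorean theorem. The deepest
result used is the Sobolev embedding theorem. The proof also gives smaller
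prefactors and needs neither convexity nor boundary regularity of the domain.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gaussian processes (GPs) and kernel methods allow a partial differential
equation (PDE) to be treated as an inference problem, in which the equation
supplies data on the values and derivatives of an unknown function
\cite{chen2021solving}. The cost of this approach is dominated by linear
algebra with a dense kernel matrix. This paper concerns the reason why that
matrix has a nearly sparse inverse Cholesky factor.

\subsection{The context}
Let $\Theta\in\bR^{N\times N}$ be the covariance matrix of $N$ pointwise and
derivative measurements of a GP, and let $\Theta^{-1}=U^\star{U^\star}^T$ with
$U^\star$ upper triangular. Chen, Owhadi and Sch\"afer \cite{COS} order the
point values from coarse to fine and put all derivatives after them. Their
main theorem \cite[Theorem 4.1]{COS} states that, when the covariance is the
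Green function of a local elliptic operator of order $2s$ on a convex domain
in $\bR^d$,
\begin{equation}\label{eq:COS}
 \left|\frac{U^\star_{ij}}{U^\star_{jj}}\right|
 \le C\,l_j^{-2s}\exp\left(-\frac{|\vx_i-\vx_j|}{Cl_j}\right)
 \quad\text{and}\quad
 |U^\star_{jj}|\le C\,l_M^{-s+d/2}\,.
\end{equation}
Here $\vx_i$ and $l_i$ are the location and lengthscale of the $i$th
measurement, and $l_M$ is the smallest lengthscale. As a consequence, the
sparse factor that is optimal in Kullback--Leibler (KL) divergence has error
at most $\epsilon$ once its sparsity radius is of order $\log(N/\epsilon)$
\cite[Theorem 4.2]{COS}.

\subsection{Contributions and organization}
We prove both theorems in full by an elementary argument. The $j$th column of
$U^\star$ is the coefficient vector of a function $w$ of unit energy. Let
$w_n$ be the tail of $w$ beyond distance $2nl_j$ from $\vx_j$, formed with a
cutoff that is constant near the location of each of the first $j$
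measurements. The key observation is that \emph{these tails are mutually
orthogonal} in the energy inner product, although their supports are nested.
Therefore
\begin{equation}\label{eq:idea}
 \sum_{n>m}\|w_n\|^2=\|w_{m+1}-w_{m+2}+w_{m+3}-\cdots\|^2\le C\|w_m\|^2\,.
\end{equation}
The inequality holds because the alternating sum is $w_m$ times a single
cutoff function, and $w_m$ has many zeros. Any sequence satisfying
\eqref{eq:idea} decays geometrically.

Table~\ref{tab:compare} shows what the argument replaces. It also improves the
prefactor $l_j^{-2s}$ in \eqref{eq:COS}, which becomes $1$ for two
measurements of the same order, and it determines $U^\star_{jj}$ up to
constants.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.27\textwidth}}
\hline
Task & In \cite{COS} & In this paper\\
\hline
From entries to functions & Conditional covariances, conditional expectations
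and Gamblets & $\Theta U^\star=(U^\star)^{-T}$\\
Decay & Localization theorem \cite[Theorem 4.16]{OS}, with three conditions to
verify for a Voronoi partition & The line \eqref{eq:idea}\\
Poincar\'e-type inequality & Quoted from \cite[Section 15.4.5]{OS} & Proved
from H\"older continuity\\
Diagonal bound & Eigenvalue estimates for $\Theta$ & The case $i=j$\\
KL divergence & Quoted from \cite[Lemma B.8]{SKO} & The identity
\eqref{eq:KLidentity}\\
\hline
\end{tabular}
\medskip
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:theory}
gives the hypotheses and the theorems, and Section~\ref{sec:conclusions}
concludes. The complete proofs are in Appendices~\ref{app:geometry}
and~\ref{app:proofs}.

\subsection{Related work}
We group the earlier work by its role in the proof.

\subsubsection{Screening effects and sparse Cholesky factors}
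The approximation studied here goes back to Vecchia \cite{vecchia}. It is
motivated by the screening effect \cite{stein}, and Guinness \cite{guinness}
combined it with the maximin ordering. For point values, Sch\"afer, Sullivan
and Owhadi \cite{SSO} proved exponential decay of the factors, using Gamblets
and an algebra of exponentially decaying matrices. Sch\"afer, Katzfuss and
Owhadi \cite{SKO} then bounded the KL error by comparing the optimal factor
with a truncation of the exact one. We use the same comparison. The paper
\cite{COS} removed the matrix algebra and added derivative measurements. It
contains the only earlier proof of \eqref{eq:COS} in this generality that we
know of.

\subsubsection{Exponential decay of energy minimizers}
Two methods are in common use. The first uses a cutoff to show that a fixed
fraction of the energy outside a ball lies in the adjacent annulus, as in
Widman's hole filling \cite{widman}. It was applied to Lagrange functions by
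Matveev \cite{matveev} and by Hangelbroek, Narcowich and Ward \cite{HNW}, and
to numerical homogenization by M{\aa}lqvist and Peterseim \cite{MP}; see also
\cite{owhadi2017,houzhang} and, recently, \cite{EVH,HMS}. These arguments
treat energies given by explicit integrals, and they need product and
Poincar\'e-type estimates on each annulus. The second method, due to
Kornhuber, Peterseim and Yserentant \cite{KPY}, builds a stable decomposition
into local subspaces and derives decay from the convergence of a Schwarz
iteration. Owhadi and Scovel \cite{OS} extended it to general local operators,
and \cite{COS} relies on this extension.

Our argument is closest to the first method, from which we take the use of
cutoffs as test functions and the final geometric recursion. We have not seen
the orthogonality of the tails or the alternating sum \eqref{eq:idea}
elsewhere. With them, the energy is never restricted to a subset and no
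subspace decomposition is built. One inequality on all of $\bR^d$ suffices.

\subsubsection{Tools from kernel interpolation}
The function $w$ is an element of the Newton basis of M\"uller and Schaback
\cite{MS}, whose relation to Cholesky factorization is described in \cite{PS}.
Comparison with scaled bump functions, and bounding coefficients through
energy inner products, are familiar from the study of Lagrange functions
\cite{HNW,FHNWW}. Proposition~\ref{prop:zeros} is a whole-space form of the
classical zeros lemma \cite{duchon,NWW}; we include a proof.

\section{The sparse Cholesky factorization algorithm}
\label{sec:algorithm}

This section fixes notation for the three steps of the algorithm, in the form
analyzed in \cite[Section 4]{COS}. Let $X$ be a set of $M\ge2$ points in a
bounded open set $\Omega\subset\bR^d$. We are given $N$ measurements: the
Dirac measurement at every point of $X$, and $N-M$ derivative measurements at
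points of $X$.

\subsection{Reordering}
For $i=1,\dots,M$, choose $\vx_i\in X$ as far as possible from
$\{\vx_1,\dots,\vx_{i-1}\}\cup\partial\Omega$. Let $\phi_i$ be the Dirac
measurement at $\vx_i$, and set
\[
 l_i=\dist\bigl(\vx_i,\{\vx_1,\dots,\vx_{i-1}\}\cup\partial\Omega\bigr)\,.
\]
This is the maximin ordering. The derivative measurements
$\phi_{M+1},\dots,\phi_N$ follow in any order. For $i>M$ we write $\vx_i\in X$
for the location of $\phi_i$ and set $l_i=l_M$. Thus our $\vx_i$ is the point
called $\vx_{P(i)}$ in \cite{COS}.

Let $\Theta$ be the kernel matrix of the ordered measurements, and write
$\Theta^{-1}=U^\star{U^\star}^T$ with $U^\star$ upper triangular. We take all
triangular factors to have positive diagonal. This loses nothing, since
changing the sign of a column of $V$ does not change $VV^T$.

\subsection{Sparsity pattern}
Given $\rho>0$, the retained entries are those in
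\[
 S_\rho=\{(i,j): 1\le i\le j\le N,\ |\vx_i-\vx_j|\le\rho\,l_j\}\,.
\]

\subsection{KL minimization}
The sparse factor $U^\rho$ minimizes
\begin{equation}\label{eq:KL}
\begin{aligned}
 \cD(V)&:=\operatorname{KL}\bigl(\cN(0,\Theta)\parallel
 \cN(0,(VV^T)^{-1})\bigr)\\
 &\phantom{:}=\tfrac12\bigl(\tr(V^T\Theta V)-\log\det(V^T\Theta V)-N\bigr)
\end{aligned}
\end{equation}
among matrices $V$ that have positive diagonal and vanish outside $S_\rho$.
The minimizer has a closed form \cite[Theorem 2.1]{SKO}, but we use only its
minimality.

\section{Theoretical study}
\label{sec:theory}

\subsection{Set-up for rigorous results}
\label{sec:setup}
The hypotheses are those of \cite[Section 4.1]{COS}, except that $\Omega$ need
not be convex or Lipschitz.

\subsubsection*{Kernel}
Let $\Omega\subset\bR^d$ be open with $\operatorname{diam}(\Omega)\le1$, and
let $s>d/2$ be an integer. We regard $H_0^s(\Omega)$ as the closure of
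$C_c^\infty(\Omega)$ in $H^s(\bR^d)$. Its elements are continuous on $\bR^d$
and vanish outside $\Omega$. We equip it with the norm
\[
 |u|_s=\Bigl(\sum_{|\alpha|=s}\|D^\alpha u\|_{L^2(\bR^d)}^2\Bigr)^{1/2},
\]
which is equivalent to the full $H^s$ norm by Friedrichs' inequality, with
constants depending on $d$ and $s$. The pairing with the dual space
$H^{-s}(\Omega)$ is written $[\cdot,\cdot]$.

\begin{assumption}\label{ass:operator}
The linear operator $\cL:H_0^s(\Omega)\to H^{-s}(\Omega)$ is bounded and has a
bounded inverse. The form $\langle u,v\rangle:=[u,\cL v]$ is symmetric and
positive definite. It is also \emph{local}: $\langle u,v\rangle=0$ whenever
the supports of $u$ and $v$ are disjoint.
\end{assumption}

The energy norm $\|u\|=\langle u,u\rangle^{1/2}$ satisfies
\begin{equation}\label{eq:norms}
 \|\cL\|^{-1/2}\,\|u\|\le|u|_s\le\|\cL^{-1}\|\,\|\cL\|^{1/2}\,\|u\|\,.
\end{equation}
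The first inequality is immediate. Together with Cauchy--Schwarz it gives
$\|\cL u\|_{H^{-s}}\le\|\cL\|^{1/2}\|u\|$, and hence the second. The kernel is
the Green function of $\cL$, so that $\Theta_{ik}=[\cL^{-1}\phi_k,\phi_i]$.

\subsubsection*{Physical points}
The points enter the constants only through their homogeneity parameter
\[
 \delta=\frac{\min_{\vx\ne\vy\in X}\dist(\vx,\{\vy\}\cup\partial\Omega)}
 {\max_{\vx\in\Omega}\dist(\vx,X\cup\partial\Omega)}>0\,.
\]

\subsubsection*{Measurements}
The measurements are distinct functionals
\[
 [u,\phi_i]=D^{\gamma_i}u(\vx_i),\qquad|\gamma_i|<s-d/2\,,
\]
ordered as in Section~\ref{sec:algorithm}. In particular, $\gamma_i=0$ exactly
when $i\le M$. They are linearly independent, so $\Theta$ is positive
definite.

We use the Sobolev embedding theorem in the following form
\cite[Section 5.6.3]{evans}. Let $B\subset\bR^d$ be a ball of radius $1$, let
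$u\in H^s(B)$, and let $|\gamma|<s-d/2$, so that $s-d/2-|\gamma|\ge1/2$. Then
$D^\gamma u$ is H\"older continuous, with
\begin{equation}\label{eq:sobolev}
 \|D^\gamma u\|_{C^{0,1/2}(\overline B)}\le C(d,s)\,\|u\|_{H^s(B)}\,.
\end{equation}
In particular, $\|\phi_i\|_{H^{-s}}\le C(d,s)$.

\subsection{Theory}
The first theorem describes the exact factor.

\begin{theorem}\label{thm:decay}
In the setting of Subsection~\ref{sec:setup}, for all $1\le i\le j\le N$,
\[
 \left|\frac{U^\star_{ij}}{U^\star_{jj}}\right|
 \le C\,l_j^{|\gamma_i|-|\gamma_j|}
 \exp\left(-\frac{|\vx_i-\vx_j|}{Cl_j}\right)
 \quad\text{and}\quad
 \frac1C\le l_j^{\,s-d/2-|\gamma_j|}\,U^\star_{jj}\le C\,,
\]
where $C$ depends only on $d$, $s$, $\delta$, $\|\cL\|$ and $\|\cL^{-1}\|$.
\end{theorem}

Since $l_M\le l_j\le1$ and $0\le|\gamma_i|,|\gamma_j|<s-d/2$, these bounds
imply \eqref{eq:COS}. The proof is in Appendix~\ref{app:decay}. Its one
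analytic ingredient is Proposition~\ref{prop:zeros}: multiplication by a
cutoff at scale $h$ is uniformly bounded on functions that have a zero within
distance $O(h)$ of every point. Ordering the Dirac measurements first is what
supplies these zeros.

The second theorem is \cite[Theorem 4.2]{COS}, for a general domain.

\begin{theorem}\label{thm:KL}
In the setting of Subsection~\ref{sec:setup}, there is a constant $C$,
depending only on $\Omega$, $d$, $s$, $\delta$, $\|\cL\|$ and $\|\cL^{-1}\|$,
such that for $0<\epsilon<1$ and $\rho\ge C\log(N/\epsilon)$,
\begin{equation}\label{eq:accuracy}
 \cD(U^\rho)+\|\Theta^{-1}-U^\rho{U^\rho}^T\|_\Fro
 +\|\Theta-(U^\rho{U^\rho}^T)^{-1}\|_\Fro\le\epsilon\,.
\end{equation}
Here $\cD$ is the KL divergence \eqref{eq:KL} and $\|\cdot\|_\Fro$ is the
Frobenius norm.
\end{theorem}

The proof is in Appendix~\ref{app:KL}.

\begin{remark}
That proof applies unchanged when $\cD$ is minimized over any upper triangular
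pattern containing $S_\rho$. It therefore covers the supernodal patterns of
\cite{SKO,COS}.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have derived the decay of the inverse Cholesky factor from two facts.
Locality of the operator makes the tails of a Newton basis function
orthogonal, and the zeros imposed by earlier Dirac measurements make cutoffs
bounded. Derivative measurements need no separate analysis, because they
commute with cutoffs that are constant near the measurement points. As in
\cite{COS}, the results concern integer $s$ and Dirichlet boundary conditions.
They do not cover the reduced kernel matrices of \cite[Section 5]{COS}, for
which the interior Dirac measurements are missing.

\begin{thebibliography}{99}

\bibitem{chen2021solving}
Y.~Chen, B.~Hosseini, H.~Owhadi, and A.~M. Stuart.
Solving and learning nonlinear PDEs with Gaussian processes.
{\em J. Comput. Phys.}, 447:110668, 2021.

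\bibitem{COS}
Y.~Chen, H.~Owhadi, and F.~Sch\"afer.
Sparse Cholesky factorization for solving nonlinear PDEs via Gaussian
processes. arXiv:2304.01294, 2023.

\bibitem{duchon}
J.~Duchon.
Sur l'erreur d'interpolation des fonctions de plusieurs variables par les
$D^m$-splines. {\em RAIRO Anal. Num\'er.}, 12(4):325--334, 1978.

\bibitem{EVH}
T.~Ehring, M.-P. Vogel, and B.~Haasdonk.
Escaping the native space of Sobolev kernels by interpolation.
arXiv:2512.07262, 2025.

\bibitem{evans}
L.~C. Evans.
{\em Partial Differential Equations}. American Mathematical Society, second
edition, 2010.

\bibitem{FHNWW}
E.~Fuselier, T.~Hangelbroek, F.~J. Narcowich, J.~D. Ward, and G.~B. Wright.
Localized bases for kernel spaces on the unit sphere.
{\em SIAM J. Numer. Anal.}, 51(5):2538--2562, 2013.

\bibitem{guinness}
J.~Guinness.
Permutation and grouping methods for sharpening Gaussian process
approximations. {\em Technometrics}, 60(4):415--429, 2018.

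\bibitem{HNW}
T.~Hangelbroek, F.~J. Narcowich, and J.~D. Ward.
Kernel approximation on manifolds I: Bounding the Lebesgue constant.
{\em SIAM J. Math. Anal.}, 42(4):1732--1760, 2010.

\bibitem{HMS}
M.~Hauck, R.~Maier, and T.~Sprekeler.
A post-processed higher-order multiscale method for nondivergence-form
elliptic equations. arXiv:2604.15144, 2026.

\bibitem{houzhang}
T.~Y. Hou and P.~Zhang.
Sparse operator compression of higher-order elliptic operators with rough
coefficients. {\em Res. Math. Sci.}, 4:1--49, 2017.

\bibitem{KPY}
R.~Kornhuber, D.~Peterseim, and H.~Yserentant.
An analysis of a class of variational multiscale methods based on subspace
decomposition. {\em Math. Comp.}, 87(314):2765--2774, 2018.

\bibitem{MP}
A.~M{\aa}lqvist and D.~Peterseim.
Localization of elliptic multiscale problems.
{\em Math. Comp.}, 83(290):2583--2603, 2014.

\bibitem{matveev}
O.~V. Matveev.
Spline interpolation of functions of several variables and bases in Sobolev
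spaces. {\em Trudy Mat. Inst. Steklov.}, 198:125--152, 1992.

\bibitem{MS}
S.~M\"uller and R.~Schaback.
A Newton basis for kernel spaces.
{\em J. Approx. Theory}, 161(2):645--655, 2009.

\bibitem{NWW}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland.
Sobolev bounds on functions with scattered zeros, with applications to radial
basis function surface fitting. {\em Math. Comp.}, 74(250):743--763, 2005.

\bibitem{owhadi2017}
H.~Owhadi.
Multigrid with rough coefficients and multiresolution operator decomposition
from hierarchical information games. {\em SIAM Rev.}, 59(1):99--149, 2017.

\bibitem{OS}
H.~Owhadi and C.~Scovel.
{\em Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization}.
Cambridge University Press, 2019.

\bibitem{PS}
M.~Pazouki and R.~Schaback.
Bases for kernel-based spaces.
{\em J. Comput. Appl. Math.}, 236(4):575--588, 2011.

\bibitem{SKO}
F.~Sch\"afer, M.~Katzfuss, and H.~Owhadi.
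Sparse Cholesky factorization by Kullback--Leibler minimization.
{\em SIAM J. Sci. Comput.}, 43(3):A2019--A2046, 2021.

\bibitem{SSO}
F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi.
Compression, inversion, and approximate PCA of dense kernel matrices at
near-linear computational complexity.
{\em Multiscale Model. Simul.}, 19(2):688--730, 2021.

\bibitem{stein}
M.~L. Stein.
The screening effect in kriging. {\em Ann. Statist.}, 30(1):298--323, 2002.

\bibitem{vecchia}
A.~V. Vecchia.
Estimation and model identification for continuous spatial processes.
{\em J. Roy. Statist. Soc. Ser. B}, 50(2):297--312, 1988.

\bibitem{widman}
K.-O. Widman.
H\"older continuity of solutions of elliptic systems.
{\em Manuscripta Math.}, 5:299--308, 1971.

\end{thebibliography}

\appendix

\section{Packing and covering arguments}
\label{app:geometry}

We record the standard properties of the maximin ordering; compare
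\cite{SSO,COS}. Balls $B(\vx,r)$ are open.

\begin{proposition}\label{prop:geometry}
We have $1\ge l_1\ge\dots\ge l_N$, and the following hold for each $j$.
\begin{enumerate}[label=(\alph*)]
\item The balls $B(\vx_i,l_j/2)$, $i\le j$, lie in $\Omega$, and those with
different centers are disjoint.
\item Every point of $\bR^d$ is within distance $(1+1/\delta)\,l_j$ of
\[
 Z_j:=\{\vx_i:i<j,\ i\le M\}\cup(\bR^d\setminus\Omega)\,.
\]
\item If $\Omega$ contains a ball $B(\vy,2r)$, then
$l_M\ge\delta rM^{-1/d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The $l_i$ do not increase because, for $i\le M$, they are the maximal
distances from $X$ to a growing set. For $k\le\min(j,M)$, the point $\vx_k$ is
at distance at least $l_k\ge l_j$ from $\partial\Omega$ and from the earlier
points. This gives (a).

The numerator of $\delta$ is at most $l_M$, so every point of $\Omega$ is
within $l_M/\delta\le l_j/\delta$ of $X\cup\partial\Omega$. A point of
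$X\cup\partial\Omega$ either lies in $Z_j$ or is still available when $\vx_j$
is chosen, in which case it is within $l_j$ of $Z_j$. This gives (b).

If $l_M/\delta\ge r$, then (c) is clear. Otherwise the $M$ closed balls of
radius $l_M/\delta$ centered in $X$ cover $B(\vy,r)$, and (c) follows by
comparing volumes.
\end{proof}

\section{Proofs of the main theoretical results}
\label{app:proofs}

In each proof, $C$ denotes a constant that may change from line to line and
has only the dependence allowed in the statement.

\subsection{Proof of Theorem \ref{thm:decay}}
\label{app:decay}

\begin{proof}
Fix $j$ and put $h=l_j$. Fix also a nonnegative function
$\beta\in C_c^\infty(B(0,1/4))$, depending only on $d$, that has integral $1$
and equals $1$ near the origin.

\smallskip
\emph{Step 1: the column as a function.}
Let $w=\sum_{i\le j}U^\star_{ij}\,\cL^{-1}\phi_i$, so that
\begin{equation}\label{eq:test}
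 \langle w,v\rangle=\sum_{i\le j}U^\star_{ij}\,[v,\phi_i]
 \qquad\text{for all }v\in H_0^s(\Omega)\,.
\end{equation}
We have $[w,\phi_i]=(\Theta U^\star)_{ij}$, and
$\Theta U^\star=(U^\star)^{-T}$ is lower triangular. Hence
\begin{equation}\label{eq:w}
 [w,\phi_i]=0\ \text{ for }i<j,\qquad
 [w,\phi_j]=1/U^\star_{jj},\qquad\|w\|=1\,,
\end{equation}
where the last identity is \eqref{eq:test} with $v=w$. In particular, $w$
vanishes on $Z_j$. By Proposition~\ref{prop:geometry}(b), we may therefore
apply Proposition~\ref{prop:zeros}, with $\kappa=1+1/\delta$, to $w$ and to
its products with smooth functions.

\smallskip
\emph{Step 2: the tails are orthogonal.}
Flatten the distance to $\vx_j$ near the measurement points by setting
\[
 r(\vx)=\begin{cases}
 |\vx_i-\vx_j|&\text{if }\vx\in B(\vx_i,h/2)\text{ for some }i\le j,\\
 |\vx-\vx_j|&\text{otherwise.}
 \end{cases}
\]
This is well defined by Proposition~\ref{prop:geometry}(a), and it differs
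from $|\vx-\vx_j|$ by less than $h/2$. For each integer $n\ge0$, let $\eta_n$
be the convolution of the indicator function of $\{r\ge2nh\}$ with
$h^{-d}\beta(\cdot/h)$. Since the convolution averages over a ball of radius
$h/4$, we have $\eta_0=1$ and
\begin{enumerate}[label=(\roman*)]
\item $0\le\eta_n\le1$, and $|D^\alpha\eta_n|\le Ch^{-|\alpha|}$ for
$|\alpha|\le s$;
\item $\eta_n(\vx)=0$ if $|\vx-\vx_j|\le(2n-\frac34)h$, and $\eta_n(\vx)=1$ if
$|\vx-\vx_j|\ge(2n+\frac34)h$;
\item for $i\le j$, $\eta_n$ is constant on $B(\vx_i,h/4)$, with value $1$ if
$|\vx_i-\vx_j|\ge2nh$ and $0$ otherwise.
\end{enumerate}
Define the tails $w_n=\eta_nw\in H_0^s(\Omega)$. Only finitely many are
nonzero, because $\Omega$ is bounded.

Let $0\le m<n$. By (iii), $[w_n,\phi_i]=\eta_n(\vx_i)\,[w,\phi_i]$ for
$i\le j$. The second factor vanishes for $i<j$ and the first for $i=j$, so
\eqref{eq:test} gives $\langle w,w_n\rangle=0$. By (ii), $w-w_m$ and $w_n$
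have disjoint supports, so locality gives $\langle w-w_m,w_n\rangle=0$.
Subtracting,
\begin{equation}\label{eq:orthogonal}
 \langle w_m,w_n\rangle=0\qquad\text{for }0\le m<n\,.
\end{equation}

\smallskip
\emph{Step 3: the tails decay.}
Fix $m\ge0$ and let $\chi=\eta_{m+1}-\eta_{m+2}+\eta_{m+3}-\cdots$. Given
$\vx$, choose $n>m$ with $2nh$ closest to $|\vx-\vx_j|$. By (ii), near $\vx$
we have $\eta_k=1$ for $m<k<n$ and $\eta_k=0$ for $k>n$. So $\chi$ coincides
near $\vx$ with $\eta_n$ or with $1-\eta_n$, and hence obeys the bounds (i).
Property (ii) also gives $\eta_k\eta_m=\eta_k$ for $k>m$, so that
$\chi w_m=w_{m+1}-w_{m+2}+\cdots$. By \eqref{eq:orthogonal}, the multiplier
bound \eqref{eq:multiplier} and \eqref{eq:norms},
\[
 \sum_{n>m}\|w_n\|^2=\|\chi w_m\|^2\le A\,\|w_m\|^2\,,
\]
where $A\ge1$ depends only on $d$, $s$, $\delta$, $\|\cL\|$ and
$\|\cL^{-1}\|$. For $\sigma_m=\sum_{n\ge m}\|w_n\|^2$, this says
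$\sigma_{m+1}\le A(\sigma_m-\sigma_{m+1})$. It also gives $\sigma_0\le1+A$,
since $\|w_0\|=1$. Therefore
\begin{equation}\label{eq:tails}
 \|w_n\|^2\le\sigma_n\le(1+A)\Bigl(\frac A{1+A}\Bigr)^n\,.
\end{equation}

\smallskip
\emph{Step 4: reading off the entries.}
For $i\le j$, consider the bump function
\[
 b_i(\vx)=\frac{(\vx-\vx_i)^{\gamma_i}}{\gamma_i!}\,
 \beta\Bigl(\frac{\vx-\vx_i}h\Bigr)\,.
\]
It has compact support in $B(\vx_i,h/4)$, and $D^\gamma b_i(\vx_i)$ is $1$ for
$\gamma=\gamma_i$ and $0$ for all other $\gamma$. By
Proposition~\ref{prop:geometry}(a), it follows that $b_i\in H_0^s(\Omega)$,
$[b_i,\phi_i]=1$, and $[b_i,\phi_k]=0$ for all other $k\le j$. Scaling and
\eqref{eq:norms} give $\|b_i\|\le Ch^{|\gamma_i|+d/2-s}$.

Take $n=\lfloor|\vx_i-\vx_j|/(2h)\rfloor$. By (iii), $w=w_n$ on
$B(\vx_i,h/4)$. So \eqref{eq:test} and locality give
$U^\star_{ij}=\langle w,b_i\rangle=\langle w_n,b_i\rangle$. By
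Cauchy--Schwarz and \eqref{eq:tails},
\begin{equation}\label{eq:entries}
 |U^\star_{ij}|\le C\,l_j^{|\gamma_i|+d/2-s}
 \exp\left(-\frac{|\vx_i-\vx_j|}{Cl_j}\right).
\end{equation}
The case $i=j$ is the upper bound on $U^\star_{jj}$. The lower bound follows
from \eqref{eq:w}, the pointwise bound \eqref{eq:pointwise} and
\eqref{eq:norms}:
\[
 1/U^\star_{jj}=D^{\gamma_j}w(\vx_j)\le C\,l_j^{\,s-d/2-|\gamma_j|}\,.
\]
Multiplying the last two displays gives the bound on
$|U^\star_{ij}/U^\star_{jj}|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:KL}}
\label{app:KL}
We first express the KL divergence through the relative error of the factor.

\begin{lemma}\label{lem:KL}
Let $V=U^\star(I+E)$ be upper triangular with positive diagonal. Then
$\cD(V)\ge\frac12\|E\|_\Fro^2$. If $\|E\|_\Fro\le\frac12$, then also
$\cD(V)\le2\|E\|_\Fro^2$.
\end{lemma}

\begin{proof}
The matrix $I+E$ is upper triangular with positive diagonal, and
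$V^T\Theta V=(I+E)^T(I+E)$. Thus \eqref{eq:KL} becomes
\begin{equation}\label{eq:KLidentity}
 \cD(V)=\tfrac12\|E\|_\Fro^2
 +\sum_{j=1}^N\bigl(E_{jj}-\log(1+E_{jj})\bigr)\,.
\end{equation}
The function $t-\log(1+t)$ is nonnegative for $t>-1$, and it is at most $t^2$
for $|t|\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
Write $U=U^\star$, and let $T$ agree with $U$ on $S_\rho$ and vanish
elsewhere. Then $T$ is admissible in the KL minimization. By
Proposition~\ref{prop:geometry}(c), the prefactor in \eqref{eq:entries} is at
most $Cl_M^{d/2-s}\le CN^{s/d-1/2}$. Moreover,
\[
 \|U^{-1}\|_\Fro^2=\tr\Theta
 \le\|\cL^{-1}\|\sum_{i=1}^N\|\phi_i\|_{H^{-s}}^2\le CN\,.
\]
Hence there is a constant $C_0\ge1$ such that, with $\Lambda=C_0N^{s/d+1/2}$,
\[
 \|U\|_\Fro\le\Lambda,\qquad\|U^{-1}\|_\Fro\le\Lambda,\qquad
 \|T-U\|_\Fro\le\Lambda e^{-\rho/C_0}\,.
\]
Put $\tau=\Lambda^2e^{-\rho/C_0}$. Since $N\ge2$ and $\epsilon<1$, the
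condition $\rho\ge C\log(N/\epsilon)$ with $C$ large enough ensures that
$19\Lambda^2\tau\le\epsilon$. In particular, $\tau\le\frac14$.

We have $\|U^{-1}T-I\|_\Fro\le\tau$. Writing $U^\rho=U(I+E)$, we obtain from
Lemma~\ref{lem:KL} and minimality that
\[
 \tfrac12\|E\|_\Fro^2\le\cD(U^\rho)\le\cD(T)\le2\tau^2\,.
\]
So $\|E\|_\Fro\le2\tau\le\frac12$, and the Neumann series gives
$(I+E)^{-1}=I+F$ with $\|F\|_\Fro\le4\tau\le1$. Finally,
\begin{align*}
 U^\rho{U^\rho}^T-\Theta^{-1}&=U\,(E+E^T+EE^T)\,U^T\,,\\
 (U^\rho{U^\rho}^T)^{-1}-\Theta&=U^{-T}(F+F^T+F^TF)\,U^{-1}\,.
\end{align*}
The left side of \eqref{eq:accuracy} is therefore at most
$2\tau^2+6\Lambda^2\tau+12\Lambda^2\tau\le19\Lambda^2\tau\le\epsilon$.
\end{proof}

\subsection{Results regarding functions with dense zeros}
It remains to prove the two bounds used in Steps 3 and 4.

\begin{proposition}\label{prop:zeros}
Let $\kappa,h>0$, and suppose that $u\in H^s(\bR^d)$ has a zero within
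distance $\kappa h$ of every point of $\bR^d$. Then, for every smooth function
$\chi$ and every $|\gamma|<s-d/2$,
\begin{align}
 |\chi u|_s&\le C\,|u|_s\,
 \max_{|\alpha|\le s}h^{|\alpha|}\|D^\alpha\chi\|_{L^\infty}\,,
 \label{eq:multiplier}\\
 \|D^\gamma u\|_{L^\infty}&\le C\,h^{s-d/2-|\gamma|}\,|u|_s\,,
 \label{eq:pointwise}
\end{align}
where $C$ depends only on $d$, $s$ and $\kappa$.
\end{proposition}

\begin{proof}
The statement is unchanged when $u$, $\chi$, $h$ are replaced by
$u(\lambda\,\cdot)$, $\chi(\lambda\,\cdot)$, $h/\lambda$. It is thus enough to
prove it for one value $h=h(d,s,\kappa)<1/\kappa$, chosen below. Comparing
$u(\vx)$ with a nearby zero and using the H\"older bound \eqref{eq:sobolev},
we get
\[
 |u(\vx)|^2\le C(d,s)\,\kappa h\,\|u\|_{H^s(B(\vx,1))}^2
 \qquad\text{for all }\vx\in\bR^d\,.
\]
Integration in $\vx$ gives
$\|u\|_{L^2(\bR^d)}^2\le C(d,s)\,\kappa h\,\|u\|_{H^s(\bR^d)}^2$. By
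Plancherel's theorem,
\[
 \|u\|_{H^s(\bR^d)}^2\le C_1\bigl(\|u\|_{L^2(\bR^d)}^2+|u|_s^2\bigr)
 \le C_2\,\kappa h\,\|u\|_{H^s(\bR^d)}^2+C_1|u|_s^2\,,
\]
where $C_1,C_2\ge1$ depend only on $d$ and $s$. The choice $h=1/(2C_2\kappa)$
yields $\|u\|_{H^s(\bR^d)}^2\le2C_1|u|_s^2$. For this $h$,
\eqref{eq:multiplier} follows from the Leibniz rule and \eqref{eq:pointwise}
from \eqref{eq:sobolev}.
\end{proof}

\end{document}
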